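\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{gevp}[theorem]{GEVP}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\AN}{A_i^{\mathrm{Neu}}}
\newcommand{\MAS}{M_{\mathrm{AS}}^{-1}}
\newcommand{\MNN}{M_{\mathrm{NN}}^{-1}}
\newcommand{\MTWO}{M_{\mathrm{AS},2}^{-1}}
\newcommand{\VGenEO}{V_{\mathrm{GenEO}}^{\tau}}

\title{A short proof of the condition number bound for a GenEO-type
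preconditioner for positive $\mathbf{H}(\mathbf{curl})$ problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For conforming discretisations of the positive Maxwell problem, Bootland,
Dolean, Nataf and Tournier analysed a balanced two-level additive Schwarz
preconditioner with exact solves, whose coarse space joins a split near-kernel
to GenEO eigenvectors. They bounded the condition number by $(1+k_1\tau)k_0$,
where $\tau>0$ is the eigenvalue threshold and $k_0$, $k_1$ count interacting
and overlapping subdomains. We give a short, self-contained proof under the same
hypotheses, which yields the slightly smaller bound $\max(1,k_1\tau)k_0$. It
uses no fictitious space lemma, no stable decomposition and no projection onto
local eigenspaces. Up to the factors $k_0$ and $k_1$, the inverse of the system
matrix lies between the one-level additive Schwarz and Neumann--Neumann
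preconditioners. On residuals orthogonal to the coarse space, one local Rayleigh
quotient shows that the latter is at most $\tau$ times the former.
\end{abstract}

\section{Motivation}
\label{sec:motivation}

The linear systems studied here come from the positive Maxwell problem
\begin{equation}
\label{eq:maxwell}
\begin{aligned}
\nabla\times(\mu^{-1}\nabla\times\boldsymbol{E})
  +\gamma\varepsilon\boldsymbol{E}&=\boldsymbol{f}&&\text{in }\Omega,\\
\boldsymbol{E}\times\boldsymbol{n}&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The bounded domain $\Omega\subset\R^3$ may have any topology, the coefficients
$\mu$ and $\varepsilon$ may vary freely between positive bounds, and $\gamma$ is
any positive number. A conforming discretisation gives a symmetric positive
definite (SPD) system $A\bU=\bF$. When $\gamma$ is small, all discrete gradients
have little energy, so a preconditioner has to cope with a very large
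near-kernel.

The auxiliary space method of Hiptmair and Xu \cite{HX} handles gradients
through a scalar Laplace problem, while GenEO coarse spaces \cite{GenEO,DJN}
detect troublesome modes through local generalised eigenvalue problems (GEVPs).
Bootland, Dolean, Nataf and Tournier \cite{BDNT} draw on both ideas; see also
their earlier account \cite{BDNT20}. They put the gradients, split over the
subdomains, into the coarse space from the start, and filter them out of the
GEVPs. Their main theorem is the estimate
\begin{equation}
\label{eq:target}
\kappa(\MTWO A)\le(1+k_1\tau)k_0
\end{equation}
for the resulting two-level preconditioner with exact local and coarse solves.
The right-hand side involves only the threshold $\tau>0$ and two counting
constants of the decomposition.

The proof in \cite{BDNT} verifies the hypotheses of the fictitious space lemma
\cite{Nep,GO} with the help of three lemmas from \cite{DJN}. Its main step is a
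stable decomposition of an arbitrary vector, built from projections onto the
local eigenspaces. The most direct earlier treatment of such bounds that we
know is that of Spillane \cite{Spillane}, in the abstract Schwarz framework of
\cite{TW}. It needs no fictitious space, but still derives the lower eigenvalue
bound from a stable splitting. Local spectral projections likewise drive the
multilevel theory of \cite{BSSS} and, for other preconditioners, the error
propagation analysis of \cite{NP} and the recent approximation property analysis
of \cite{KSA}.

Here we compare preconditioners instead of decomposing vectors. Let $\MAS$ and
$\MNN$ be the one-level preconditioners built from local Dirichlet and local
Neumann solves. The proof consists of the chain
\begin{equation}
\label{eq:chain}
\frac{1}{k_0}\,\br^T\MAS\br
\;\le\;\br^TA^{-1}\br
\;\le\;k_1\,\br^T\MNN\br
\;\le\;k_1\tau\,\br^T\MAS\br
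\end{equation}
for residuals $\br$ orthogonal to the coarse space. The first two inequalities
hold for every $\br$ and have nothing to do with the coarse space. Borrowing a
term from spectral theory, we call them Dirichlet--Neumann bracketing. The third
holds on each subdomain separately, because the GenEO coarse vectors are
themselves eigenvectors of an operator which compares the two local solves.

Several ingredients are not ours. The first inequality is the classical
colouring bound \cite[Chapter~2]{TW}. The second is the usual lower bound for
Neumann--Neumann methods, as in Mandel's work on balancing \cite{Mandel}.
Reading the unfiltered GEVP as a comparison of Dirichlet and weighted Neumann
matrices is an idea found in Spillane and Rixen \cite{SR}, in Agullo, Giraud and
Poirel \cite{AGP}, and in \cite{Spillane,GS}. The last two references also have,
for unfiltered coarse spaces, bounds of the sharper form obtained below.
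Estimates of a coarse error by local residual norms are familiar from multiscale
methods \cite{CEL}. What this paper adds is:
\begin{enumerate}
\item A direct comparison of the two local solves on residuals orthogonal to the
coarse space of \cite{BDNT}, valid even though the filter makes the local
weights singular (Lemma~\ref{lem:local}).
\item A proof of \eqref{eq:target} from this comparison, under the hypotheses of
\cite{BDNT} and with $\max(1,k_1\tau)$ in place of $1+k_1\tau$
(Theorem~\ref{thm:main}). It quotes nothing beyond elementary linear algebra.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and proves the first two inequalities
in \eqref{eq:chain}. Section~\ref{sec:main} proves the third and deduces the
theorem. Two corollaries follow in Section~\ref{sec:further}, and
Section~\ref{sec:conclusions} compares the argument with earlier ones.

\section{Notation and preliminaries}
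\label{sec:prelim}

Our setting is that of \cite{BDNT}. The SPD matrix $A\in\R^{n\times n}$
represents the form $a_\Omega$ on a conforming finite element space, such as a
N\'ed\'elec space, where
\[
a_\omega(\mathbf{u},\mathbf{v})
=\int_\omega\mu^{-1}(\nabla\times\mathbf{u})\cdot(\nabla\times\mathbf{v})
+\gamma\varepsilon\,\mathbf{u}\cdot\mathbf{v}\,\mathrm{d}\mathbf{x},
\qquad\omega\subset\Omega.
\]
For an SPD matrix $B$ we write $\|\bU\|_B^2=\bU^TB\bU$. The symbol $\perp$
always denotes Euclidean orthogonality, and $\kappa$ is the ratio of the largest
to the smallest eigenvalue.

The domain is covered by overlapping subdomains $\Omega_1,\dots,\Omega_N$, each
a union of mesh elements. The matrix $R_i\in\R^{n_i\times n}$ extracts the
degrees of freedom of the elements in $\Omega_i$, and the non-negative diagonal
matrices $D_i$ form a partition of unity:
\begin{equation}
\label{eq:pou}
\sum_{i=1}^NR_i^TD_iR_i=I.
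\end{equation}
Each subdomain has a Dirichlet matrix $A_i=R_iAR_i^T$ and a Neumann matrix
$\AN$, which represents $a_{\Omega_i}$. Both are SPD since $\gamma>0$. We set
\[
k_0:=\max_{1\le i\le N}\#\{j\mid R_jAR_i^T\ne0\},
\]
and let $k_1$ be the greatest number of subdomains sharing a mesh element. The
energy of an element is non-negative and is counted by at most $k_1$ subdomains,
so
\begin{equation}
\label{eq:k1}
\sum_{i=1}^N\|R_i\bU\|_{\AN}^2\le k_1\|\bU\|_A^2
\qquad\text{for all }\bU\in\R^n.
\end{equation}

The one-level additive Schwarz and Neumann--Neumann preconditioners are
\begin{equation}
\label{eq:onelevel}
\MAS=\sum_{i=1}^NR_i^TA_i^{-1}R_i,
\qquad
\MNN=\sum_{i=1}^NR_i^TD_i(\AN)^{-1}D_iR_i.
\end{equation}
Given a coarse space $V_0\subset\R^n$ with basis matrix $Z$, let $E=Z^TAZ$, so
that $P_0=ZE^{-1}Z^TA$ projects $A$-orthogonally onto $V_0$. The two-level
preconditioner of \cite{BDNT} has the balanced form
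\begin{equation}
\label{eq:twolevel}
\MTWO=ZE^{-1}Z^T+(I-P_0)\MAS(I-P_0^T),
\end{equation}
where $ZE^{-1}Z^T$ is read as zero if $V_0=\{0\}$.

We now prove the two classical one-level estimates. In both proofs
$\bU=A^{-1}\br$, so that $\br^TA^{-1}\br=\|\bU\|_A^2$.

\begin{lemma}[Dirichlet solves]
\label{lem:dirichlet}
For all $\br\in\R^n$ we have $\br^T\MAS\br\le k_0\,\br^TA^{-1}\br$.
\end{lemma}

\begin{proof}
The left-hand side is $\sum_{i=1}^N\|P_i\bU\|_A^2$, where
$P_i=R_i^TA_i^{-1}R_iA$ is the $A$-orthogonal projection onto the range of
$R_i^T$. Each of these ranges is $A$-orthogonal to all but at most $k_0-1$ of
the others, so a greedy colouring sorts them into $k_0$ classes of mutually
$A$-orthogonal spaces. By Bessel's inequality each class contributes at most
$\|\bU\|_A^2$.
\end{proof}

\begin{lemma}[Neumann solves]
\label{lem:neumann}
For all $\br\in\R^n$ we have $\br^TA^{-1}\br\le k_1\,\br^T\MNN\br$.
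\end{lemma}

\begin{proof}
The local solutions $\bX_i=(\AN)^{-1}D_iR_i\br$ satisfy
$\sum_i\|\bX_i\|_{\AN}^2=\br^T\MNN\br$. By \eqref{eq:pou}, the Cauchy--Schwarz
inequality and \eqref{eq:k1},
\[
\|\bU\|_A^2=\br^T\bU=\sum_{i=1}^N\bX_i^T\AN R_i\bU
\le\bigl(k_1\,\br^T\MNN\br\bigr)^{1/2}\,\|\bU\|_A.\qedhere
\]
\end{proof}

\section{Additive Schwarz method using Dirichlet--Neumann bracketing}
\label{sec:main}

It remains to bound the Neumann solves by the Dirichlet solves. We recall the
two parts of the coarse space of \cite{BDNT} in turn, and record what
orthogonality to each says about a residual.

\subsection{The split near-kernel coarse space}

\begin{definition}[Split near-kernel and filtered weights]
\label{def:snk}
Let $G\subset\R^n$ be the space of discrete gradients, let $G_i=R_iG$, and let
$\xi_{0i}$ be the $A_i$-orthogonal projection onto $G_i$. The split near-kernel
space and the filtered weights are
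\[
V_G:=\sum_{i=1}^NR_i^TD_iG_i,
\qquad
W_i:=D_i(I-\xi_{0i}).
\]
\end{definition}

The columns of $R_i^T(D_i-W_i)=R_i^TD_i\xi_{0i}$ lie in $V_G$. Hence
\begin{equation}
\label{eq:filter}
W_i^TR_i\br=D_iR_i\br\qquad\text{whenever }\br\perp V_G.
\end{equation}
The filter is thus invisible to such residuals, and this is all we need to know
about it.

\subsection{The GenEO coarse space}

\begin{gevp}[Filtered eigenproblem of \cite{BDNT}]
\label{gevp}
On each subdomain consider the eigenpairs $(\bV,\lambda)$, $\bV\ne0$, of
\begin{equation}
\label{eq:gevp}
W_i^TA_iW_i\bV=\lambda\AN\bV.
\end{equation}
For a threshold $\tau>0$, the space $\VGenEO$ is spanned by all vectors
$R_i^TW_i\bV$ with $1\le i\le N$ and $\lambda>\tau$. The coarse space is
$V_0:=V_G+\VGenEO$.
\end{gevp}

Problem \eqref{eq:gevp} is the eigenproblem for the product of
$(\AN)^{-1}W_i^TA_i$ and $W_i$. The key step is to multiply these two factors in
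the opposite order. The eigenvectors with $\lambda>\tau$ then become the local
coarse vectors $W_i\bV$.

\begin{lemma}[Comparison of the local solves]
\label{lem:local}
If $\br\perp V_0$, then $\br^T\MNN\br\le\tau\,\br^T\MAS\br$.
\end{lemma}

\begin{proof}
Fix $i$. The matrix $T_i:=W_i(\AN)^{-1}W_i^TA_i$ is self-adjoint in the $A_i$
inner product. Let $\bY$ be an eigenvector of $T_i$ with eigenvalue
$\lambda>\tau$. Then $\bV:=\lambda^{-1}(\AN)^{-1}W_i^TA_i\bY$ satisfies
$W_i\bV=\bY$, and therefore solves \eqref{eq:gevp}. Thus $R_i^T\bY\in V_0$.

The Dirichlet solution $\bU_i:=A_i^{-1}R_i\br$ is $A_i$-orthogonal to every such
$\bY$, since $\bU_i^TA_i\bY=\br^TR_i^T\bY=0$. By the spectral theorem its
Rayleigh quotient is at most $\tau$, that is,
\[
(W_i^TR_i\br)^T(\AN)^{-1}(W_i^TR_i\br)
=\bU_i^TA_iT_i\bU_i
\le\tau\,\bU_i^TA_i\bU_i
=\tau\,(R_i\br)^TA_i^{-1}(R_i\br).
\]
Substitute \eqref{eq:filter} on the left and sum over $i$.
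\end{proof}

This completes the chain \eqref{eq:chain}, from which the main theorem can be
read off.

\begin{theorem}[Condition number with the split near-kernel and GenEO coarse
space]
\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\tau>0$ and let $\MTWO$ be
given by \eqref{eq:twolevel} with $V_0=V_G+\VGenEO$. Then the eigenvalues of
$\MTWO A$ lie in $[\min(1,(k_1\tau)^{-1}),\,k_0]$. In particular,
\[
\kappa(\MTWO A)\le\max(1,k_1\tau)\,k_0<(1+k_1\tau)\,k_0.
\]
\end{theorem}

\begin{proof}
For $\bU\in\R^n$ set $\br:=A(I-P_0)\bU=(I-P_0^T)A\bU$, so that $\br\perp V_0$.
Formula \eqref{eq:twolevel} and Pythagoras' theorem give, respectively,
\begin{align*}
\bU^TA\MTWO A\bU&=\|P_0\bU\|_A^2+\br^T\MAS\br,\\
\bU^TA\bU&=\|P_0\bU\|_A^2+\br^TA^{-1}\br.
\end{align*}
By Lemmas~\ref{lem:dirichlet}, \ref{lem:neumann} and~\ref{lem:local}, the term
$\br^T\MAS\br$ is between $(k_1\tau)^{-1}$ and $k_0$ times $\br^TA^{-1}\br$. As
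$k_0\ge1$, every Rayleigh quotient of the $A$-self-adjoint matrix $\MTWO A$ lies
in the stated interval.
\end{proof}

\begin{remark}
Like the analysis in \cite{BDNT}, the proof is algebraic. It applies to any SPD
matrices $A$ and $\AN$ satisfying \eqref{eq:k1} and to any subspace $G$, which
covers other boundary conditions and other equations. The matrices $D_i$ may be
singular, $\xi_{0i}$ may be any matrix with range in $G_i$, and $V_0$ may be any
subspace containing $V_G+\VGenEO$.
\end{remark}

\section{Further results}
\label{sec:further}

The preconditioner is unchanged, so we refer to \cite[Section~4]{BDNT} for
numerical experiments and record two consequences of the proof instead. The
first contains the other convergence theorem of \cite{BDNT}.

\begin{corollary}[The split near-kernel alone]
In the setting of Section~\ref{sec:prelim}, let $\tau_0$ be the largest
eigenvalue of \eqref{eq:gevp} over all subdomains. With $V_0=V_G$ in
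\eqref{eq:twolevel} we have $\kappa(\MTWO A)\le\max(1,k_1\tau_0)\,k_0$.
\end{corollary}

\begin{proof}
For $\tau>\tau_0$ the space $\VGenEO$ is trivial. Apply Theorem~\ref{thm:main}
and let $\tau\downarrow\tau_0$.
\end{proof}

The chain \eqref{eq:chain} begins and ends with the same form, so it controls
the Neumann solves too. Unfiltered counterparts of the next result are in
\cite{AGP,Spillane}.

\begin{corollary}[Neumann--Neumann with the same coarse space]
Under the hypotheses of Theorem~\ref{thm:main}, define $M_{\mathrm{NN},2}^{-1}$
by putting $\MNN$ in place of $\MAS$ in \eqref{eq:twolevel}. Then
$\kappa(M_{\mathrm{NN},2}^{-1}A)\le\max(1,k_0\tau)\,k_1$.
\end{corollary}

\begin{proof}
For $\br\perp V_0$, \eqref{eq:chain} places $\br^T\MNN\br$ between $k_1^{-1}$
and $k_0\tau$ times $\br^TA^{-1}\br$. As $k_1\ge1$, the proof of
Theorem~\ref{thm:main} confines the eigenvalues to
$[k_1^{-1},\max(1,k_0\tau)]$.
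\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The main theorem of \cite{BDNT} follows from two one-level inequalities and one
local Rayleigh quotient. Table~\ref{tab:summary} lists what each approach needs
for the smallest eigenvalue, which is the only bound that depends on the choice
of coarse space.

\begin{table}[ht]
\centering
\caption{Ingredients of the lower eigenvalue bound. All three arguments also use
an overlap estimate such as \eqref{eq:k1}.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{p{0.19\textwidth}|p{0.23\textwidth}|p{0.23\textwidth}|p{0.22\textwidth}}
 & Bootland et al.\ \cite{BDNT} & Spillane \cite{Spillane} & This paper\\
\hline\hline
Global step & fictitious space lemma on a product space &
stable splitting lemma (Lemma~2 there) &
one-level bound (Lemma~\ref{lem:neumann})\\
\hline
Splitting adapted to the coarse space & required & required & none\\
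\hline
Use of the GEVP & estimate for a spectral projection \cite[Lemma~7.7]{DJN} &
estimates and conjugacy for two eigenspaces (Lemma~3 there) &
Rayleigh quotient of one vector (Lemma~\ref{lem:local})
\end{tabular}
\end{table}

The saving does not come just from specialising an abstract theory. Even with
exact solves and definite matrices, the usual splitting argument has to project
each local vector, check that the pieces still add up modulo the coarse space,
bound their energies, and convert that bound into an eigenvalue estimate. Of
this construction we keep only the Cauchy--Schwarz step, which in
Lemma~\ref{lem:neumann} is applied to the bare partition of unity. The
near-kernel and the eigenvectors are dealt with on one subdomain at a time.

The argument uses invertible Neumann matrices and exact solves, as does the
theorem of \cite{BDNT}. It makes no claim about the singular or inexact local
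solvers treated in \cite{Spillane}, or about the size of the coarse space.

\end{document}
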